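# One Bit Is Worth a Bounded Number of Poles: Instance Optimality of Mode Energies for Gaussian Sequence Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Can depth, gating, or bidirectional processing classify better than a comparably sized bank of linear poles whose energies feed an affine head? We answer this for two stationary Gaussian classes with spectra bounded above and below. The competitor is any classifier that moves an average of $B$ bits across each time boundary. It may be nonlinear, time-varying, multi-pass, and designed for the two classes. If it separates them, then the energies of $B$ complex modes do so on a record longer by a constant factor. If the record is long compared with the correlation time, then $O(B/\delta^3)$ modes come within $\delta$ of its error on the same record. The constants depend on the dynamic range of the spectra, but not on the length, the number of channels, or the time scales present. The proof determines the memory–length tradeoff of every such pair of classes, up to a logarithmic factor in memory. The linear dependence of the number of modes on $B$ is optimal.

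## 1 Introduction

A compact sequence model has to discard most of its history. Ko et al. (2026) ask how much class information a small, stable state can keep, and present this as a counterpart of model reduction. Their model, ALPHABET, reads energies and lag moments from banks of complex poles. They show that a mode energy measures a Poisson average of the spectrum, and that almost every mode separates distinct spectra as the record grows. They also show that every finite bank confuses some pair of spectra.

These results leave open whether poles are a good way to spend a limited budget. A gated network can choose what to store. A bidirectional network can let the future decide what to ask about the past. A deep network can combine evidence across many time scales. Any of them might keep information that a pole bank of similar size loses.

We show that for Gaussian classes these abilities gain at most a constant factor. The comparison holds separately for each pair of spectra, and so is stronger than a minimax statement over a smoothness class. It also holds when the budget is too small for any model to approach the Bayes error.

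We make three contributions. First, we prove that the response of a single pole bounds the sensitivity of every $B$-bit architecture to a spectral perturbation (Theorem 1). Second, we obtain a convex functional of the spectral difference that gives the record length needed with $B$ bits, and we construct a bank of $B$ modes attaining that length up to a constant (Theorem 2). Third, we remove the constant factor in length when correlations are short relative to the record (Theorem 3). Extending the moment-matched control of Ko et al. to arbitrary lags shows that $o(B)$ modes do not suffice.

## 2 Related Work

**Filter banks and linear memory.** Byrnes et al. (2000) use the output covariances of filter banks as spectral measurements. Kakizawa et al. (1998) study spectral discrimination with no memory constraint. François et al. (2025) determine, up to constants, how well a linear recurrence with $M$ modes reproduces a delay of length $L$. Their ratio $M/L$ reappears in Section 5. Jelassi et al. (2024) limit copying by counting state bits. These last two results concern particular tasks. We know of no earlier comparison of pole banks with arbitrary architectures on every classification instance.

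**Testing with limited memory or communication.** Most memory–sample lower bounds treat independent observations (Dagan and Shamir 2018; Garg et al. 2026; Pensia et al. 2026; see the survey by Berg et al. 2023). The closest result is that of Hadar et al. (2019): two parties exchanging $B$ bits cannot resolve a correlation much smaller than $B^{-1/2}$. Girish et al. (2023) prove a related level-one Fourier bound. These results concern one boundary between two parties. A time series has $T$ boundaries and about $\log T$ time scales, and adding two-party bounds over the scales would cost a factor $\log^2T$ in memory. Lemmas 2 and 3 avoid that loss.

**Borrowed tools.** Counting the bits that cross a boundary goes back to Hennie (1965). Our reduction to white noise follows the correlation shift of Hadar et al. Random dyadic grids come from singular integral theory (Nazarov et al. 2003). The decomposition into Poisson kernels is in the tradition of Coifman and Rochberg (1980), and we sparsify it by Maurey's sampling argument (Pisier 1981).

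## 3 Pole Banks and Their Competitors

**Notation and shapes.** A *symbol* is a square-integrable function $q$ from the circle to Hermitian $D\times D$ matrices with $q(-\theta)=\overline{q(\theta)}$. Integrals over the circle use normalized measure. The coefficients $\hat q(n)=\int e^{in\theta}q(\theta)$ are real matrices.

Put $\langle q,r\rangle=\int\operatorname{tr}(qr)$, with norm $\|q\|_2$. We write $\|q\|_\infty$ for the essential supremum of the operator norm, and $\|q\|_1$ for the integral of the nuclear norm. Matrices carry the Frobenius inner product. The block Toeplitz matrix $\mathsf T(q)=(\hat q(s-t))_{1\le s,t\le T}$ satisfies
$$\|\mathsf T(q)\|_{\rm op}\le\|q\|_\infty,\qquad \|\mathsf T(q)\|_F\le\sqrt T\,\|q\|_2 .$$

Under class $y\in\{0,1\}$, the record $X=(X_1,\dots,X_T)$, $X_t\in\mathbb R^D$, is centered Gaussian with covariance $\mathsf T(f_y)$. Its autocovariance is $\Gamma_y=\hat f_y$. We assume
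$$\mathbf I\preceq f_y\preceq\kappa\mathbf I,\tag{1}$$
and write $g=f_1-f_0$. Thus the noise floor is scaled to one, and $\kappa$ is the dynamic range. *Error* means the average of the two class-conditional error probabilities. The letters $c,C$ denote positive absolute constants that may change between lines.

### 3.1 Mode energies with an affine head

An *$M$-mode bank* has poles $|p_m|<1$, unit directions $d_m\in\mathbb C^D$, and states
$$z_{m,t}=p_mz_{m,t-1}+d_m^*X_t,\qquad z_{m,0}=0 .$$
It predicts class 1 when
$$b+\sum_{m=1}^Mw_m\sum_{t=1}^T|z_{m,t}|^2+\sum_{t=1}^TX_t^\top A_0X_t>0.\tag{2}$$
The last term needs no recurrent state beyond the running score. It consists of $D$ energies with pole zero, so for scalar data it is one more mode.

This is a simplified form of the direct bank of ALPHABET. It has no nonlinear lift, normalization, cascade, or lag moments. Its directions need not be orthogonal, and its poles may be arbitrarily close to the circle.

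### 3.2 Classifiers with a bit budget

Let $B\ge1$ be an integer. A *$B$-bit classifier* has finite sets $\mathcal S_0,\dots,\mathcal S_T$ with
$$|\mathcal S_0|=1,\qquad \mathcal S_T=\{0,1\},\qquad \sum_{t=1}^T\log_2|\mathcal S_t|\le BT .$$
On input $x$ it draws $\Pi=(\Pi_0,\dots,\Pi_T)$ from a probability law of the form
$$\Pr(\Pi=\pi\mid x)=\prod_{t=1}^T\Psi_t(\pi_{t-1},x_t,\pi_t),\tag{3}$$
with measurable $\Psi_t\ge0$. It outputs $\hat y=\Pi_T$. Let $e_B(T)$ be the infimum of the errors of these classifiers.

To see what this covers, give $X_t$ to a processor at position $t$. Allow each processor unlimited computation, local storage, and private randomness. Let neighbors exchange messages on any fixed schedule, and let $\Pi_t$ list everything sent between positions $t$ and $t+1$. Then (3) holds, with $\Psi_t$ the probability that processor $t$ sends the listed messages when it receives the listed messages. Shared randomness does not reduce $e_B(T)$, because it can be fixed.

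The model therefore includes every recurrent network with $B$ state bits, counting pooling accumulators. It includes bidirectional stacks whose states total $B$ bits, and $k$-pass streaming algorithms with $B/(2k)$ bits. Convolution and attention are charged for each bit times the distance it travels.

## 4 Optimality of Modal Compression

All proofs are in Appendix A.

### 4.1 Pole responses bound every architecture

The directional Poisson transform is
$$\mathcal P_r(d,p)=\int\frac{1-|p|^2}{|e^{i\theta}-p|^2}\,d^*r(\theta)d .$$
For a spectrum $f$, it equals the stationary mode energy multiplied by $1-|p|^2$. On a long record, its empirical version fluctuates on the scale $(T(1-|p|))^{-1/2}$. This motivates the norm
$$\|r\|_P=\sup_{|d|=1,\ |p|<1}(1-|p|)^{1/2}\,|\mathcal P_r(d,p)|,$$
which measures how visible a perturbation is to the best single mode.

**Theorem 1 (Sensitivity under a bit budget).** Let $f,f'\succeq\mathbf I$ be bounded spectra. Suppose $\mathsf T(f'-f)=\mathsf T(h+r)$ for symbols $h,r$ with $\hat r(0)=0$. Every $B$-bit classifier satisfies
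$$\bigl|\Pr\nolimits_{f'}(\hat y=1)-\Pr\nolimits_f(\hat y=1)\bigr|\le C\sqrt T\,\bigl(\|h\|_2+\sqrt B\,\|r\|_P\bigr).$$

The term in $h$ is the usual bound for unrestricted tests. The content is in $r$, which may have a large $L^2$ norm and be obvious to the Bayes rule. If every single mode responds to it weakly enough, no $B$-bit architecture can detect it.

Two facts drive the proof. The contributions of different dyadic time intervals are exactly orthogonal, even under unrestricted interaction. In addition, all time scales draw on one entropy budget.

### 4.2 The memory–length tradeoff

Fix a smooth even function $\chi:\mathbb R\to[0,\pi/2]$ that equals $0$ on $[-1,1]$ and $\pi/2$ outside $(-2,2)$. Let $V_L$ multiply the $n$th coefficient of a symbol by $\cos\chi(n/L)$. This is a smooth cutoff at lag $L$. Define
$$\mathcal K_{B,L}=\inf\bigl\{\|h\|_2+\sqrt B\,\|r\|_P:\ V_Lg=h+r,\ \hat r(0)=0\bigr\}.\tag{4}$$

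**Theorem 2 (Tradeoff for every pair of spectra).** Assume (1).

1. For all $B$ and $T$, we have $e_B(T)\ge\frac12-C\sqrt T\,\mathcal K_{B,T}$.
2. For $L\ge1$ and $T\ge CL$, some $B$-mode bank has error at most $C\kappa^2/(T\mathcal K_{B,L}^2)$ at length $T$.

The bank is obtained by one convex projection, followed by independent sampling of poles and directions from an explicit distribution.

**Corollary 1 (Instance optimality).** Assume (1), and let $\gamma,\delta\in(0,1/2)$. Suppose a $B$-bit classifier has error at most $1/2-\gamma$ at length $L$. Then at every length
$$T\ge C\kappa^2L/(\gamma^2\delta),$$
some $B$-mode bank has error at most $\delta$. So does a rounded version of that bank, which makes one pass and uses $O(B\log(BT))$ bits.

Thus, for fixed $\kappa$, the required length is the first $T$ at which $T\mathcal K_{B,T}^2$ reaches a small absolute constant. This is exact up to a constant factor in length and a logarithmic factor in bits.

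### 4.3 Matching the error on the same record

The constant factor in length can be exchanged for a constant factor in the number of modes.

**Theorem 3 (Same record, same accuracy).** For every $\kappa\ge1$ and $\delta\in(0,1)$ there is $\eta>0$ with the following property. Assume (1), $T\ge1/\eta$, and
$$\sum_{|n|\ge\eta T}\|\Gamma_y(n)\|_F\le\frac{\eta}{\sqrt T}\qquad(y=0,1).\tag{5}$$
Then for every $B$, some bank with at most $C\kappa^2\delta^{-3}B$ modes has error at most $e_B(T)+\delta$ at length $T$.

Condition (5) holds for all moving averages of order less than $\eta T$. The number $\eta$ does not depend on $D$, $B$, or the spectra. The theorem therefore covers classes that are only barely distinguishable at the given length and budget.

## 5 The Moment-Matched Control at Any Lag

Ko et al. compare white noise with a process whose autocovariance first differs from it at lag 5. At a general integer lag $L\ge1$, after rescaling, this is the scalar pair
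$$f_0=2,\qquad f_1=2(1+\epsilon\cos L\theta),\qquad 0<\epsilon\le1/2 .$$

**Proposition 1 (Linearly many modes are necessary).** For this pair, put
$$t(B)=L+\epsilon^{-2}(1+L/B).$$

1. A $B$-bit classifier with error at most $1/3$ needs $T\ge c\,t(B)$.
2. If $T\ge C\,t(B)$, a one-pass classifier with $B+\lceil\log_2(T+1)\rceil$ bits has error at most $1/3$.
3. The least length at which some $M$-mode bank has error at most $1/3$ lies between $c\,t(M)$ and $C\,t(M)$.

When $\log_2T\le B\le\min(L,\epsilon^{-2})$, a bank with $M\le B$ modes needs a record longer by a factor of order $B/M$ than the best $O(B)$-bit classifier. Hence the $B$ modes in Corollary 1 cannot be replaced by $o(B)$.

## 6 Discussion and Limitations

The results concern two known, centered, stationary Gaussian classes on a regular grid. The converse uses Gaussianity and the noise floor. Outside this setting, gating or a cascaded bank may use information that second-order statistics miss. Our construction also uses the spectra, and we do not show that gradient training finds the same bank.

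We compare the bits of the competitor with the complex modes of the bank. Some restriction on the competitor is needed, since one unrestricted real number can encode the whole record. Converting modes back into bits costs a logarithmic factor, and we do not determine when that cost is necessary. We also do not claim that the dependence on $\kappa$ and $\delta$ is sharp.

## 7 Conclusion

For stationary Gaussian classes of bounded dynamic range, a linear number of pole modes does as well as any architecture with a given bit budget. The Poisson measurements that describe a pole bank also bound what its competitors can detect. In this setting, an affine readout that splits exactly into per-pole contributions costs only constant factors in modes and record length.

## A Proofs

### A.1 Multipliers and duality

Let $m$ be a real, even, compactly supported Lipschitz function, and let $\ell\ge1$. Write $m_\ell q$ for the symbol with coefficients $m(n/\ell)\hat q(n)$. Let $P_\rho$ multiply coefficients by $\rho^{|n|}$, so that
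$$\|r\|_P=\sup_{0\le\rho<1}(1-\rho)^{1/2}\|P_\rho r\|_\infty .$$

Fix a smooth even $\psi\ge0$, supported in $0.6\le|x|\le1.4$, with $\sum_{k\in\mathbb Z}\psi(x/2^k)=1$ for $x\ne0$. Put $\Delta_k=\psi_{2^k}$. Then $\sum_{k\ge0}\Delta_kq=q-\hat q(0)$. Define
$$\mathcal U=\{r:\hat r(0)=0,\ \|r\|_P\le1\},\qquad\sigma(q)=\sup_{r\in\mathcal U}\langle q,r\rangle .$$

**Lemma 1 (Multipliers and projection).**

- (a) $\|m_\ell q\|\le C\|m\|_{H^1}\|q\|$ in each of the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty,\|\cdot\|_P$.
- (b) $\|m_\ell r\|_\infty\le C\|m(x)e^{|x|}\|_{H^1}\sqrt\ell\,\|r\|_P$.
- (c) $\sum_{k\ge0}2^{k/2}\|\Delta_kq\|_1\le C\sigma(q)$.
- (d) Let $f\succeq\mathbf I$ be a bounded symbol and $\tau>0$. Every symbol can be written as $fqf+r$, with $r\in\tau\mathcal U$ and $\langle q,r\rangle=\tau\sigma(q)$.

*Proof.* Write $m(x)=\int_{\mathbb R}\mu(\xi)e^{ix\xi}d\xi$. Cauchy–Schwarz and Plancherel give $\|\mu\|_{L^1}\le C\|m\|_{H^1}$, and
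$$m_\ell q=\int_{\mathbb R}\mu(\xi)\,q(\cdot-\xi/\ell)\,d\xi.\tag{6}$$
All four norms are translation invariant, which proves (a). For (b), apply the multiplier $m(x)e^{|x|}$ to $P_\rho r$ with $\rho=e^{-1/\ell}$, and use $1-\rho\ge1/(2\ell)$.

For (c), let $s_k$ be the pointwise matrix sign of $\Delta_kq$, and put $r=\sum_{k\le K}2^{k/2}\Delta_ks_k$. Then $\langle q,r\rangle$ is the $K$th partial sum in (c). For $a\ge0$ we have $\|\psi(x)e^{-a|x|}\|_{H^1}\le C/(1+a)$. Taking $a=2^k\ln(1/\rho)\ge2^k(1-\rho)$, part (a) gives
$$\|P_\rho r\|_\infty\le C\sum_{k\ge0}\frac{2^{k/2}}{1+2^k(1-\rho)}\le C(1-\rho)^{-1/2}.$$
So $r\in C\mathcal U$ for every $K$.

For (d), note that $\mathcal U$ is closed and convex in $L^2$. Given a symbol $u$, let $r$ be its nearest point in $\tau\mathcal U$ for the inner product $\langle h,f^{-1}h'f^{-1}\rangle$. Put $q=f^{-1}(u-r)f^{-1}$. The projection inequality states that $\langle q,r'-r\rangle\le0$ for all $r'\in\tau\mathcal U$. ∎

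### A.2 Orthogonality, the entropy budget, and Theorem 1

Run a $B$-bit classifier on independent standard Gaussian vectors $Z_1,\dots,Z_T$. Extend $Z$ independently to all $t\in\mathbb Z$. Outside $[1,T]$, take $\Pi_t$ constant and $\Psi_t=1$.

For an integer interval $J=(a,b]$, put $\partial J=(\Pi_a,\Pi_b)$ and define two $\sigma$-fields:

- $\mathcal I_J$ is generated by $Z_t$ for $t\in J$ and $\Pi_t$ for $a\le t\le b$.
- $\mathcal O_J$ is generated by $Z_t$ for $t\notin J$ and $\Pi_t$ for $t\le a$ or $t\ge b$.

By (3), these are conditionally independent given $\partial J$. Likewise, the variables on the two sides of a boundary $t$ are conditionally independent given $\Pi_t$. If $J$ and $J'$ are disjoint, then $\mathcal I_{J'}\subseteq\mathcal O_J$.

The *core* of $J$ is obtained by removing $\lfloor|J|/4\rfloor$ points from each end. Let $Y_J$ stack the $Z_t$ in the core, and put $\iota(J)=I(Y_J;\partial J)$. Information and entropy are in nats. Write $J^-,J^+$ for the left and right halves of $J$.

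**Lemma 2 (Orthogonality across intervals).** Let $J$ range over finitely many distinct intervals of length at least 2 in one dyadic grid. For real matrices $R_J$, put $F_J=Y_{J^+}^\top R_JY_{J^-}$. Then
$$\Bigl|\mathbb E\Bigl[\hat y\sum_JF_J\Bigr]\Bigr|^2\le2\sum_J\|R_J\|_{\rm op}^2\bigl(\iota(J^-)+\iota(J^+)\bigr).$$

*Proof.* Put
$$\widetilde Y_J=Y_J-\mathbb E[Y_J\mid\partial J],\qquad\widetilde F_J=\widetilde Y_{J^+}^\top R_J\widetilde Y_{J^-}.$$
Conditional independence gives $\mathbb E[\widetilde Y_J\mid\mathcal O_J]=0$. Since $\widetilde Y_{J^\mp}$ is $\mathcal O_{J^\pm}$-measurable, $\widetilde F_J$ is orthogonal to
$$\mathcal N_J=L^2(\mathcal O_{J^-})+L^2(\mathcal O_{J^+}).$$
This space contains the following variables.

1. It contains $\hat y=\Pi_T$, because the boundary $T$ is interior to at most one half of $J$.
2. It contains $F_J-\widetilde F_J$, which equals $\mathbb E[Y_{J^+}\mid\partial J^+]^\top R_JY_{J^-}+\widetilde Y_{J^+}^\top R_J\,\mathbb E[Y_{J^-}\mid\partial J^-]$.
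3. It contains $F_{J'}$ for $J'\ne J$. The two time indices of a monomial of $F_{J'}$ have $J'$ as their smallest common grid interval, so they cannot lie in opposite halves of $J$.
4. It contains $\widetilde F_{J'}$ when $J'\ne J$ and $|J'|\le|J|$. This variable is $\mathcal I_{J'}$-measurable, and $J'$ misses one half of $J$.

The $F_J$ are mutually orthogonal, with $\mathbb EF_J^2=\|R_J\|_F^2$. By items 3 and 4, the differences $F_J-\widetilde F_J$ are also mutually orthogonal. Items 1 and 2 and Cauchy–Schwarz now give
$$\Bigl|\mathbb E\Bigl[\hat y\sum_JF_J\Bigr]\Bigr|^2\le\sum_J\mathbb E(F_J-\widetilde F_J)^2=\sum_J\bigl(\|R_J\|_F^2-\mathbb E\widetilde F_J^2\bigr).\tag{7}$$

Fix $J$, and write $R=R_J$ and $S_\pm=\operatorname{Cov}(Y_{J^\pm}\mid\partial J^\pm)$. These matrices are positive definite almost surely, because we condition on finitely valued variables. Conditioning first on $\mathcal O_{J^-}$ and then on $\mathcal O_{J^+}$ gives
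$$\mathbb E\widetilde F_J^2=\mathbb E\operatorname{tr}(R^\top S_+RS_-).$$
Write $R$ in eigenbases of $S_+$ and $S_-$, and apply $\lambda\mu\ge1+\ln\lambda+\ln\mu$ to each pair of eigenvalues. This yields
$$\operatorname{tr}(R^\top S_+RS_-)\ge\|R\|_F^2+\operatorname{tr}(RR^\top\ln S_+)+\operatorname{tr}(R^\top R\ln S_-).$$

Put $\Theta_\pm=-\mathbb E\ln S_\pm$. Then $\Theta_\pm\succeq\mathbf I-\mathbb ES_\pm\succeq0$. Since Gaussians maximize entropy at a given covariance,
$$\operatorname{tr}\Theta_\pm=-\mathbb E\ln\det S_\pm\le2\iota(J^\pm).$$
The $J$th term on the right of (7) is at most $\|R\|_{\rm op}^2(\operatorname{tr}\Theta_++\operatorname{tr}\Theta_-)$, and the lemma follows. ∎

**Lemma 3 (One budget for all scales).**
$$\sum_{k\ge0}\sum_{a\in\mathbb Z}\iota\bigl((a,a+2^k]\bigr)\le8\sum_tH(\Pi_t)\le8BT .$$

*Proof.* Since $\iota((a,b])\le H(\Pi_a)+H(\Pi_b)$, the scales $k=0,1$ contribute at most $4\sum_tH(\Pi_t)$. For $J=(a,b]$ of length $2^k\ge4$, write
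$$\iota(J)=I(Y_J;\Pi_a)+I(Y_J;\Pi_b\mid\Pi_a).$$

For the first term, fix $a$. The cores $a+(2^{k-2},3\cdot2^{k-2}]$ are disjoint for $k$ of equal parity, so the corresponding $Y_J$ are independent. The sum over $k$ is therefore at most $2H(\Pi_a)$.

For the second term, fix $b$. The core ends at $b'=b-2^{k-2}$, and $\Pi_b$ is independent of $(\Pi_a,Y_J)$ given $\Pi_{b'}$. Hence
$$I(Y_J;\Pi_b\mid\Pi_a)\le H(\Pi_b\mid\Pi_{b-2^k})-H(\Pi_b\mid\Pi_{b-2^{k-2}}).$$
The sum over $k$ telescopes to at most $2H(\Pi_b)$. Summing over $a$ and $b$ completes the proof. ∎

**Proof of Theorem 1.** We first prove that every $B$-bit classifier run on $Z$ satisfies
$$\bigl|\mathbb E[\hat y\,Z^\top\mathsf T(r)Z]\bigr|\le C\sqrt{TB}\,\|r\|_P.\tag{8}$$

Choose $K$ with $2^K\ge2T$. Shift the standard dyadic grid by a uniform $\xi\in\{0,\dots,2^{K+1}-1\}$, and use its intervals of lengths $2^{k+1}$, $0\le k\le K$. For times $t<s$ with $s-t=n$, let $\omega_k(n)$ be the probability that some grid interval $J$ of length $2^{k+1}$ has $t$ in the core of $J^-$ and $s$ in the core of $J^+$. Counting pairs gives
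$$\omega_k(n)=\tfrac12\bigl(\tfrac12-|n/2^k-1|\bigr)_+\qquad(k\ge2).$$
This is at least $1/20$ wherever $\psi(n/2^k)\ne0$. For $k=0,1$, the only positive $n$ with $\psi(n/2^k)\ne0$ is $n=2^k$, and $\omega_k(2^k)=1/2$.

Let $r_k$ have coefficients $\psi(n/2^k)\hat r(n)/\omega_k(|n|)$, read as zero where $\psi(n/2^k)=0$. Lemma 1(b) gives $\|r_k\|_\infty\le C2^{k/2}\|r\|_P$.

For $|J|=2^{k+1}$, let $R_J$ have blocks $\hat r_k(s-t)$, with $s$ in the core of $J^+$ and $t$ in the core of $J^-$. Set the rows and columns outside $[1,T]$ to zero. Then $\|R_J\|_{\rm op}\le\|r_k\|_\infty$. Since $\hat r(0)=0$,
$$Z^\top\mathsf T(r)Z=2\,\mathbb E_\xi\sum_JF_J .$$
A given interval of length $2^k$ is a half of a grid interval with probability $2^{-k}$. This cancels the factor $2^k$ in $\|R_J\|_{\rm op}^2$. By Jensen's inequality and Lemma 2, the square of the left side of (8) is at most
$$C\|r\|_P^2\sum_{k\ge0}\sum_{a\in\mathbb Z}\iota\bigl((a,a+2^k]\bigr).$$
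Lemma 3 now proves (8).

Next let $\alpha(x)=\Pr(\hat y=1\mid x)$ and $G(u)=\mathbb E\alpha(Z+u)$. The function $G$ is smooth with bounded derivatives, and
$$\nabla^2G(u)=\mathbb E[\alpha(Z+u)(ZZ^\top-\mathbf I)].$$
For fixed $u$, shifting the input by $u$ preserves the form (3). Since $\mathsf T(r)$ has trace zero, (8) bounds $|\langle\mathsf T(r),\nabla^2G(u)\rangle|$. Cauchy–Schwarz gives $|\langle\mathsf T(h),\nabla^2G(u)\rangle|\le\sqrt{2T}\|h\|_2$.

For $0\le\lambda\le1$, let $U_\lambda$ be centered Gaussian with covariance $\mathsf T((1-\lambda)f+\lambda f')-\mathbf I\succeq0$. The two probabilities in the theorem are $\mathbb EG(U_0)$ and $\mathbb EG(U_1)$. Gaussian interpolation gives
$$\frac{d}{d\lambda}\mathbb EG(U_\lambda)=\tfrac12\,\mathbb E\bigl\langle\mathsf T(h+r),\nabla^2G(U_\lambda)\bigr\rangle .$$
Integrating over $\lambda$ completes the proof. ∎

### A.3 Realizing a symbol with mode energies

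Without its bias, the score (2) is a quadratic form $X^\top AX$ with $A$ symmetric. Its class means differ by
$$\operatorname{gap}(A)=\langle A,\mathsf T(g)\rangle .$$
Under (1), its variance in each class is at most $2\kappa^2\|A\|_F^2$.

**Lemma 4 (Synthesis).** Let $L\ge1$, $T\ge2L$, $M\ge1$, and $\sigma(q)<\infty$. There is a random $M$-mode bank with $A_0=\hat q(0)$ and $\sum_m|w_m|\le C\sigma(q)$ whose matrix is
$$A=\mathsf T(V_Lq)-E+N .$$
Here $E$ is deterministic, and
$$\|E\|_F\le C\sqrt L\,\|q\|_2,\qquad\mathbb EN=0,\qquad\mathbb E\|N\|_F\le C\sqrt{T/M}\,\sigma(q).$$
Whenever $V_Lg=h+r$,
$$\bigl|\mathbb E\operatorname{gap}(A)-T\langle q,h+r\rangle\bigr|\le CL\bigl(\|q\|_2\|h\|_2+\sigma(q)\|r\|_P\bigr).\tag{9}$$

*Proof.* Consider a mode with direction $d$ and pole $p=\rho e^{i\varphi}$. Summing a geometric series gives $(1-\rho^2)\sum_t|z_t|^2=X^\top A(d,p)X$, where
$$A(d,p)_{st}=\rho^{|s-t|}\bigl(1-\rho^{2(T+1-\max(s,t))}\bigr)\operatorname{Re}\bigl(e^{i(s-t)\varphi}dd^*\bigr).\tag{10}$$
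At radius $\rho_k=e^{-2^{-k}}$, we have $\|A(d,p)\|_F^2\le T\sum_n\rho_k^{2|n|}\le2^{k+1}T$.

Put $q_k=\Delta_kV_Lq$. This vanishes unless $2^k\le4L$, and all sums over $k$ below have that range. Let $W_k$ have coefficients $\rho_k^{-|n|}\hat q_k(n)$. By Lemma 1(a) and (c),
$$\Lambda:=\sum_k2^{k/2}\|W_k\|_1\le C\sum_k2^{k/2}\|\Delta_kq\|_1\le C\sigma(q).$$

If $\Lambda=0$, take all $w_m=0$. Otherwise choose a measurable spectral decomposition
$$W_k(\varphi)=\sum_j\lambda_{kj}(\varphi)\,d_{kj}(\varphi)d_{kj}(\varphi)^* .$$
Draw $M$ independent triples $(k,j,\varphi)$ with density $2^{k/2}|\lambda_{kj}(\varphi)|/\Lambda$. Each triple contributes the one-mode matrix
$$\frac\Lambda M\,2^{-k/2}\operatorname{sign}(\lambda_{kj}(\varphi))\,A\bigl(d_{kj}(\varphi),\rho_ke^{i\varphi}\bigr).$$
Add the memoryless term $A_0=\hat q(0)$. By (10), $\mathbb EA=\mathsf T(V_Lq)-E$, where $E=\sum_kE_k$ and
$$(E_k)_{st}=\hat q_k(s-t)\,\rho_k^{2(T+1-\max(s,t))}.$$
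Independence gives $\mathbb E\|A-\mathbb EA\|_F^2\le2T\Lambda^2/M$. Also $\|E_k\|_F^2\le\|q_k\|_2^2\sum_{j\ge1}\rho_k^{4j}\le2^k\|q\|_2^2$. Summing the norms over $k$ gives the bound on $E$.

For (9), put $\beta_k=\rho_k^2/(1-\rho_k^2)\le2^k$. Summing along diagonals gives
$$T\langle q,V_Lg\rangle-\mathbb E\operatorname{gap}(A)=\sum_k\sum_n\Bigl[|n|+\beta_k\bigl(1-\rho_k^{2T}e^{2|n|/2^k}\bigr)\Bigr]\bigl\langle\widehat{\Delta_kq}(n),\hat h(n)+\hat r(n)\bigr\rangle .$$
On the support of $\psi(n/2^k)$, the bracket equals $2^km^{(k)}(n/2^k)$ for even functions $m^{(k)}$ that are supported in $[-2,2]$ and uniformly Lipschitz. By Lemma 1(a) and (b), the $k$th term has absolute value at most
$$C2^k\bigl(\|q\|_2\|h\|_2+2^{k/2}\|\Delta_kq\|_1\|r\|_P\bigr).$$
Sum over $2^k\le4L$ and use Lemma 1(c). ∎

### A.4 The tradeoff and finite precision

**Proof of Theorem 2.** Part 1 follows from Theorem 1, since $\mathsf T(g)=\mathsf T(V_Tg)$.

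For part 2, assume $\mathcal K=\mathcal K_{B,L}>0$ and put $\tau=\mathcal K/(2\sqrt B)$. Lemma 1(d) with $f=\mathbf I$ gives $V_Lg=q+r$. By (4), $\|q\|_2\ge\mathcal K/2$. Hence
$$a:=\langle q,q+r\rangle=\|q\|_2^2+\tau\sigma(q)\ge\frac{\mathcal K}2\Bigl(\|q\|_2+\frac{\sigma(q)}{\sqrt B}\Bigr).$$

Apply Lemma 4 with $M=B$ and $h=q$. For $T\ge CL$, it gives $\mathbb E\operatorname{gap}(A)\ge Ta/2$ and $\mathbb E\|A\|_F\le C\sqrt T\,a/\mathcal K$. By linearity of expectation, some outcome satisfies
$$\operatorname{gap}(A)\ge Ta/4+c\sqrt T\,\mathcal K\,\|A\|_F.\tag{11}$$
Place the threshold midway between the class means. Chebyshev's inequality bounds the error by $8\kappa^2\|A\|_F^2/\operatorname{gap}(A)^2\le C\kappa^2/(T\mathcal K^2)$. ∎

**Proof of Corollary 1.** Part 1 of Theorem 2 gives $\mathcal K_{B,L}^2\ge c\gamma^2/L$, and part 2 gives the bank. By enlarging $C$, we may assume that $T\mathcal K^2\ge1$ and $T\ge2\kappa^2/\delta$. We may also assume that in each class the score is within $\operatorname{gap}(A)/4$ of its mean with probability at least $1-\delta/2$.

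Divide the score by $\operatorname{gap}(A)$. By (11), the new weights satisfy $\sum_m|w_m|\le C\sqrt B$ and $\|A_0\|_F\le C$. The class means of $X_t^\top A_0X_t$ then differ by at most 4, because $\hat q(0)=\hat g(0)$ and $\|\hat q(0)\|_F^2\le a$. Subtract the class-0 mean from this term at each step. Also $\mathbb E|z_{m,t}|^2\le\kappa T$.

By Chebyshev's inequality and a union bound, all states and partial scores are at most $(BT)^{O(1)}$ in magnitude, with probability at least $1-\delta/2$. Round the states and the running score after each step to a grid of mesh $(BT)^{-C}$, and clip them at $(BT)^C$. Since $|p_m|<1$, state errors accumulate at most linearly. For large $C$, the final score changes by less than $1/4$ on the event above. The $2B+1$ real registers use $O(B\log(BT))$ bits. ∎

### A.5 Proof of Theorem 3

Fix $\kappa$ and $\delta$. Put $\varepsilon=c_1\delta$ and $M=\lceil C_1\kappa^2\delta^{-3}B\rceil$. Here $c_1$ is a small absolute constant and $C_1$ is a large one, chosen after $c_1$.

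Suppose no $\eta$ works. Then there is a sequence of instances with $\eta\to0$ in which every $M$-mode bank has error greater than $e_B(T)+\delta$. All limits below are along this sequence or a subsequence. The parameters $D$ and $B$ may vary along it.

**Step 1: truncation.** Put $L_0=\eta T\ge1$, and delete the coefficients of $f_y$ with $|n|\ge L_0$. By (5), this changes $f_y$ by at most $\eta$ in $\|\cdot\|_\infty$, and $\mathsf T(f_y)$ by at most $\eta$ in Frobenius norm. The Gaussian relative entropy formula and Pinsker's inequality show that each class law changes by $o(1)$ in total variation.

After also multiplying the data by $\sqrt2$, we may assume that both spectra have degree less than $L_0$ and satisfy $\frac32\mathbf I\preceq f_y\preceq4\kappa\mathbf I$. It suffices to find banks with error at most $e_B(T)+\delta/2+o(1)$ for these spectra.

**Step 2: the bank.** Put $f=f_0$, $L=\sqrt\eta\,T$, $V=V_L$, and $\tau=\varepsilon/\sqrt{TB}$. Then $Vg=g$. Lemma 1(d) gives $g=fqf+r$. Write $\|q\|_f^2=\langle q,fqf\rangle\ge\|q\|_2^2$, and set
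$$\nu^2=T\|q\|_f^2,\qquad u=T\tau\sigma(q).$$
Lemma 4 with $h=fqf$ gives a deterministic $\zeta\to0$ such that
$$\mathbb E\operatorname{gap}(A)\ge(1-\zeta)(\nu^2+u),\qquad\mathbb E\|N\|_F\le C\varepsilon^{-1}\sqrt{B/M}\,u .$$
We can therefore fix an outcome for which
$$\varrho:=\operatorname{gap}(A)-(1-\zeta)\nu^2\ge c\,\varepsilon\sqrt{M/B}\,\|N\|_F .$$
In either class, $X^\top NX$ differs from its mean by more than $\varrho/2$ with probability at most $C\kappa^2B/(\varepsilon^2M)\le\delta/4$.

Let $G_y$ be $X^\top(\mathsf T(Vq)-E)X$ minus its class-$y$ mean. With the midpoint threshold, the bank has error at most
$$\frac\delta4+\max_y\Pr\nolimits_y\bigl((-1)^yG_y\ge(1-\zeta)\nu^2/2\bigr).\tag{12}$$
We have $\operatorname{Var}G_y\le C\kappa^2\nu^2$. If $\nu$ is unbounded, the second term of (12) tends to zero along a subsequence, and we are done.

Assume from now on that $\nu$ is bounded, so that $\|q\|_2=O(T^{-1/2})$. Cauchy–Schwarz gives $\|Vh\|_\infty\le C\sqrt L\|h\|_2$ for every symbol $h$. Together with Lemma 1(b), Lemma 4, and $L/T\to0$, this shows that
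$$\|Vq\|_\infty,\quad\|V(fqf)\|_\infty,\quad\|Vr\|_\infty,\quad\|g\|_\infty,\quad\|E\|_F\ \longrightarrow0.\tag{13}$$

**Step 3: replacing class 1.** Put
$$f_*=f_1-Vr=f+V(fqf).$$
By (13), eventually $f_*\succeq\mathbf I$. By Theorem 1 and Lemma 1(a), the acceptance probabilities of any $B$-bit classifier under $f_1$ and $f_*$ differ by at most $C\varepsilon\le\delta/4$. Hence
$$e_B(T)\ge e_*-\delta/4,\tag{14}$$
where $e_*$ is the unrestricted Bayes error between $f$ and $f_*$. It remains to compare (12) with $e_*$.

**Step 4: cutoff and boundary errors.** Let $V'$ multiply coefficients by $\sin\chi(n/L)$. Both $\cos\chi$ and $1-\sin\chi$ are smooth and compactly supported. Bernstein's inequality gives
$$\|f(\cdot-\xi/L)-f\|_\infty\le4\kappa L_0|\xi|/L .$$
So (6) yields, for $U\in\{V,V'\}$,
$$\|U(fqf)-f(Uq)f\|_2\le C\kappa^2(L_0/L)\|q\|_2=o(T^{-1/2}).\tag{15}$$
The operators $V,V'$ are self-adjoint and $V^2+V'^2$ is the identity. Therefore
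$$\|q\|_f^2=\|Vq\|_f^2+\|V'q\|_f^2+o(1/T).$$
Put $q'=Vq$. Passing to a subsequence, we have $T\|q'\|_f^2\to\nu_*^2$ with $0\le\nu_*\le\liminf\nu$.

Let $\Sigma=\mathsf T(f)$. We also claim that
$$\|\mathsf T(fq'f)-\Sigma\,\mathsf T(q')\,\Sigma\|_F\le C\kappa^2\sqrt{L_0}\,\|q'\|_2\to0.\tag{16}$$
Let $\mathsf F,\mathsf Q$ be the bi-infinite Toeplitz matrices of $f,q'$, and let $\mathsf P$ project onto the times $[1,T]$. The difference in (16) equals
$$\mathsf{PFP}^\perp\mathsf{QFP}+\mathsf{PFPQP}^\perp\mathsf{FP}.$$
Because $f$ has degree less than $L_0$, we may replace $\mathsf P^\perp$ by the projection $\mathsf P'$ onto the at most $2L_0$ outside times within distance $L_0$ of $[1,T]$. The bound $\|\mathsf P'\mathsf Q\|_F\le\sqrt{2L_0}\|q'\|_2$ proves (16).

**Step 5: comparing the limits.** Put $\Omega=\Sigma^{1/2}\mathsf T(q')\Sigma^{1/2}$. By (15) and (16),
$$\|\Sigma^{-1/2}\mathsf T(f_*)\Sigma^{-1/2}-\mathbf I-\Omega\|_F\to0 .$$
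By (13), $\|\Omega\|_{\rm op}\to0$. Since $q'$ has degree less than $2L=o(T)$, (16) also gives
$$\|\Omega\|_F^2=\langle\mathsf T(q'),\mathsf T(fq'f)\rangle+o(1)=T\|q'\|_f^2+o(1)\to\nu_*^2 .$$

Thus the eigenvalues $1+\lambda_i$ of $\Sigma^{-1/2}\mathsf T(f_*)\Sigma^{-1/2}$ satisfy $\max_i|\lambda_i|\to0$ and $\sum_i\lambda_i^2\to\nu_*^2$. In whitened coordinates, the log-likelihood ratio is
$$\frac12\sum_i\Bigl(\frac{\lambda_i}{1+\lambda_i}x_i^2-\ln(1+\lambda_i)\Bigr).$$
If $\nu_*=0$, then $e_*\to1/2$, and by (14) a constant prediction suffices. Otherwise, Lyapunov's central limit theorem gives the limits $N(-\nu_*^2/4,\nu_*^2/2)$ under $f$ and $N(\nu_*^2/4,\nu_*^2/2)$ under $f_*$. Hence
$$e_*\to\Phi(-\nu_*/\sqrt8),$$
where $\Phi$ is the standard normal distribution function.

The same central limit theorem gives $G_y\Rightarrow N(0,2\nu_*^2)$ in both classes. Here we use $\|E\|_F\to0$ and, for class 1, $\|\mathsf T(f_1)-\Sigma\|_{\rm op}\to0$. Since $\liminf\nu\ge\nu_*$, the bound (12) is at most $\delta/4+\Phi(-\nu_*/\sqrt8)+o(1)$. By (14), this is at most $e_B(T)+\delta/2+o(1)$, which gives the contradiction. ∎

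### A.6 Proof of Proposition 1

The two laws coincide when $T\le L$, and their relative entropy is at most $CT\epsilon^2$. So every rule with error at most $1/3$ needs $T>L$ and $T\ge c\epsilon^{-2}$.

**Part 1.** We have $\|g\|_P=2\epsilon\sup_\rho(1-\rho)^{1/2}\rho^L\le2\epsilon/\sqrt L$. Theorem 1 with $r=g$ gives $T\ge cL/(B\epsilon^2)$.

**Part 2.** In each block of $3L$ steps, store the signs of the first $\min(B,L)$ samples. Compare each with the sign $L$ steps later, and count the agreements. The pairs are independent. They agree with probability $1/2$ in class 0, and $1/2+\arcsin(\epsilon/2)/\pi$ in class 1. There are $\min(B,L)\lfloor T/(3L)\rfloor$ pairs, and $C\epsilon^{-2}$ pairs suffice.

**Part 3.** Here $V_Lg=g$. If $g=h+r$, then
$$\epsilon=\hat h(L)+\hat r(L)\le\|h\|_2+C\sqrt L\,\|r\|_P .$$
Thus $\mathcal K_{M,L}\ge c\epsilon\min(1,\sqrt{M/L})$, and Theorem 2 gives the upper bound.

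For the lower bound, let $A\ne0$ be the matrix of an $M$-mode bank. By (10), a submatrix whose rows all come after its columns has rank at most $2M$. The $L$th subdiagonal is the union of the diagonals of at most $T/L$ disjoint square submatrices of this kind. Hence
$$|\operatorname{gap}(A)|=2\epsilon\Bigl|\sum_tA_{t+L,t}\Bigr|\le2\epsilon\sqrt{2MT/L}\,\|A\|_F .$$

Couple the classes by $X=\mathsf T(f_y)^{1/2}Z$. Since $\|\mathsf T(f_1)^{1/2}-\sqrt2\,\mathbf I\|_{\rm op}\le C\epsilon$, the difference of the two scores has second moment at most $C\epsilon^2(1+MT/L)\|A\|_F^2$.

Carbery and Wright (2001) prove that a nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\Pr(|P|\le a(\mathbb EP^2)^{1/2})\le C\sqrt a$. Apply this to the class-0 score, whose second moment is at least $\|A\|_F^2$. For every $a>0$, the two decisions then differ with probability at most
$$C\sqrt a+C\epsilon^2(1+MT/L)/a^2 .$$
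Error at most $1/3$ requires this probability to be at least $1/3$. Taking $a$ to be a small constant gives $\epsilon^2(1+MT/L)\ge c$. Since $T>L$, it follows that $T\ge cL/(M\epsilon^2)$. ∎

## References

- Berg, T.; Ordentlich, O.; and Shayevitz, O. 2023. Statistical inference with limited memory: A survey. arXiv:2312.15225.
- Byrnes, C. I.; Georgiou, T. T.; and Lindquist, A. 2000. A new approach to spectral estimation: A tunable high-resolution spectral estimator. *IEEE Trans. Signal Processing* 48.
- Carbery, A.; and Wright, J. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Coifman, R. R.; and Rochberg, R. 1980. Representation theorems for holomorphic and harmonic functions in $L^p$. *Astérisque* 77.
- Dagan, Y.; and Shamir, O. 2018. Detecting correlations with little memory and communication. *COLT*.
- François, A.; Orvieto, A.; and Bach, F. 2025. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287.
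- Garg, S.; Hastings, J.; Pabbaraju, C.; and Sharan, V. 2026. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- Girish, U.; Sinha, M.; Tal, A.; and Wu, K. 2023. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926.
- Hadar, U.; Liu, J.; Polyanskiy, Y.; and Shayevitz, O. 2019. Communication complexity of estimating correlations. *STOC*. arXiv:1901.09100.
- Hennie, F. C. 1965. One-tape, off-line Turing machine computations. *Information and Control* 8.
- Jelassi, S.; Brandfonbrener, D.; Kakade, S. M.; and Malach, E. 2024. Repeat after me: Transformers are better than state space models at copying. *ICML*.
- Kakizawa, Y.; Shumway, R. H.; and Taniguchi, M. 1998. Discrimination and clustering for multivariate time series. *J. Amer. Statist. Assoc.* 93.
- Ko, D.; Kim, J.; Kwon, O. S.; and Jung, J. H. 2026. ALPHABET: A Laplace-pole history aggregator with banked exponential transport. arXiv preprint, August 2026.
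- Nazarov, F.; Treil, S.; and Volberg, A. 2003. The $Tb$-theorem on non-homogeneous spaces. *Acta Math.* 190.
- Pensia, A.; Gupta, D.; Verchand, K. A.; Sharan, V.; and Vedantam, A. 2026. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
- Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.
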